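# Training and Calibrating on the Same Data: Optimal Conformal Prediction with Two Model Fits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal prediction turns any learning algorithm into a set predictor with guaranteed coverage. Split conformal prediction fits the model once, but spends each sample on either training or calibration. Full conformal prediction uses every sample for both, but refits the model for each candidate label. Cross-validation methods avoid this refitting at the price of a weaker guarantee. We show that two fits remove this trade-off. Our predictor calls a black-box learner twice and has coverage exactly $1-\alpha$ for every distribution, learner and sample size, also under a known covariate shift. With a consistent learner, it trains on $n-o(n)$ of the $n$ samples and calibrates, asymptotically, as precisely as a held-out set of size $n$. We prove that no valid predictor with asymptotically optimal size has a smaller calibration cost, and that one fit is not enough. For regular parametric models, we determine the local minimax excess set size over all distribution-free predictors. It is $(A+B)/n$, with explicit calibration and learning constants $A$ and $B$, and the two-fit predictor attains it. Split conformal prediction with the same learner and its best split has excess size $(\sqrt A+\sqrt B)^2/n$, which is up to twice as large.

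## I. Introduction

Prediction sets are often needed most where labelled data are expensive. Such data serve two purposes: they train a model, and they calibrate the sets built around it. Conformal prediction performs the second task with a coverage guarantee that holds for every distribution and every learning algorithm [1], even when the test covariates undergo a known shift [2].

As an example, consider predicting the lifetime of a battery from its first charging cycles. Each label requires running a cell to failure. A cell reserved for calibration does not improve the model, and a cell used for training no longer gives an unbiased measurement of the model's error.

*Split* conformal prediction accepts this conflict and divides the data [3], [4]. *Full* conformal prediction avoids it, but retrains for every test input and candidate label [1]. Cross-conformal prediction and the jackknife+ were introduced to reuse the data with finitely many fits, but their assumption-free guarantee is about $1-2\alpha$ instead of $1-\alpha$ [5], [6]. Other shortcuts need a known stability bound for the learner [7]. Moreover, full conformal prediction and the jackknife+ have no assumption-free guarantee conditional on the data [8].

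To our knowledge, the question behind this line of work has remained open. *Can a bounded number of black-box fits give exact coverage with no statistical loss from splitting?* An answer requires both a method and a sharp lower bound for all valid methods.

The expected size of split conformal sets is analyzed in [9], and bounded under covariate shift in terms of the training and calibration sizes in [10]. The closest work is [11], which optimizes the split ratio but stays within split conformal prediction. Minimax rates for the excess size are given in [12], and conformalized ridge regression is compared with its Bayesian counterpart in [13]. Optimal conformal sets for a given prior or a known density are described in [14], [15], and the coverage fluctuations of weighted split conformal prediction in [16]. Our method uses a pilot model as a control variate. That idea appears in prediction-powered inference [17] and in PAC-Bayes bounds on excess losses [18], [19]. The new ingredient here is an exact conformal form of it, which needs no confidence margin.

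Section II defines the problem and the two-fit predictor. Section III bounds its coverage fluctuations and size, and proves matching converses. Section IV evaluates the constants for linear regression. All proofs are in the Appendix.

## II. Problem Definition

### A. Setting

A data point $z=(x,y)$ lies in a standard Borel space $\mathcal Z=\mathcal X\times\mathcal Y$. The size of a set of labels is given by a finite measure $\mu$ on $\mathcal Y$. We write $Pf=\int f\,dP$ and $\bar\alpha=1-\alpha\in(0,1)$.

The data $Z_1,\dots,Z_n$ are i.i.d. from an unknown law $P$. The test point is drawn independently from the law $Q$ given by
$$\frac{dQ}{dP}(z)=w(x)=\frac{w_0(x)}{Pw_0},$$
where $w_0$ is known, positive and bounded. We set $W_i=w(X_i)$ and $\bar W=\sup w\ge1$. The case without covariate shift is $w\equiv1$.

A *set predictor* is a function $\varphi:\mathcal Z\to[0,1]$ computed from the data. It outputs $\{y:\varphi(x,y)>\omega\}$, where $\omega$ is an independent uniform variable on $[0,1]$. Given the data, its coverage is $Q\varphi$ and its mean size is $\nu\varphi$, where $\nu=Q_X\otimes\mu$. The predictor is *valid* if
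$$\mathbb E[Q\varphi]\ge\bar\alpha\quad\text{for every }P,$$
and its *inefficiency* is $\Lambda=\mathbb E[\nu\varphi]$. Validity is required only for i.i.d. data, so this class contains all conformal predictors, among others.

### B. Training

A *learner* maps a data set to a score $s:\mathcal Z\to\mathbb R$, with small scores marking plausible labels. It may be randomized, unstable or sensitive to the order of the data.

A *level set* of $s$ is a function $\mathbb 1\{s<t\}+b\,\mathbb 1\{s=t\}$ with $t\in[-\infty,\infty]$ and $b\in[0,1]$. Any two level sets of $s$ are pointwise comparable. For $u\in(0,1)$, let $S_u$ be the level set with $QS_u=u$, where $t$ is the smallest $u$-quantile of $s$ under $Q$ and $b$ is as large as possible. We set $S_u=0$ for $u\le0$ and $S_u=1$ for $u\ge1$.

### C. Two-Fit Conformal Prediction

The basic operation transfers the unknown coverage of a reference predictor $\psi$ to a new score $s$. Given data $\mathcal D=(Z_1,\dots,Z_m)$ and a candidate $z$, put $Z_{m+1}=z$ and define
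$$T(\psi,s,\mathcal D)(z)=\left[\frac{\sum_{i=1}^{m+1}W_i\big(\psi(Z_i)-\mathbb 1\{s(Z_i)<s(z)\}\big)}{\sum_{i=1}^{m+1}W_i\,\mathbb 1\{s(Z_i)=s(z)\}}\right]_0^1,\tag{1}$$
where $[\cdot]_0^1$ clips to $[0,1]$. The normalization of $w$ cancels. Among the $m+1$ points, this rule accepts the same total weight as $\psi$, but assigns it to the lowest scores.

For instance, suppose that $w\equiv1$, that $\psi$ is an indicator, and that there are no ties. If $\psi$ covers $N$ points of $\mathcal D$, then $z$ is accepted when the rank of its score is at most $N+\psi(z)$.

With the constant reference $\psi\equiv\bar\alpha$, and with $s$ trained on $n_{\rm tr}$ separate samples, (1) is randomized weighted split conformal prediction [2].

The **two-fit predictor** applies (1) twice. Divide the data into blocks $\mathcal D_0,\mathcal D_1,\mathcal D_2$ of sizes $n_0,n_1,n_2\ge1$. The middle block will hold almost all the data.

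1. Train a pilot score $s^0$ on $\mathcal D_0$, and calibrate it on $\mathcal D_1$ to obtain $\psi=T(\bar\alpha,s^0,\mathcal D_1)$.
2. Train the final score $s$ on $\mathcal D_0\cup\mathcal D_1$, and output $\varphi=T(\psi,s,\mathcal D_2)$.

The block $\mathcal D_1$ thus serves for both calibration and training. No fit involves a test point.

**Proposition 1.** *For fixed $\psi$ and $s$, and for $\mathcal D$ i.i.d. from $P$, we have $\mathbb E[Q\,T(\psi,s,\mathcal D)]=Q\psi$. Consequently, the two-fit predictor satisfies $\mathbb E[Q\varphi]=1-\alpha$ for every $P$, every learner and all block sizes.*

## III. Inefficiency Bounds

### A. Concentration of the Coverage

Our first bound makes no assumption on $P$ or on the learner. Let $S^0_u$ and $S_u$ be the level sets of the pilot and final scores, and define
$$\sigma_0^2=\mathbb E\,P\big[w^2(S^0_{\bar\alpha}-\bar\alpha)^2\big],\qquad \Delta=\mathbb E\,Q|S_{\bar\alpha}-S^0_{\bar\alpha}|.$$
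The quantity $\Delta$ measures the disagreement between the two fits. Without covariate shift, $\sigma_0^2\le\alpha(1-\alpha)$.

**Theorem 1.** *For the two-fit predictor, there is a random variable $R\ge0$ with $S_{\bar\alpha-R}\le\varphi\le S_{\bar\alpha+R}$, and hence $|Q\varphi-\bar\alpha|\le R$, such that*
$$\sqrt{\mathbb ER^2}\le\frac{\sigma_0}{\sqrt{n_1}}+C\left(\frac1{n_1^{2/3}}+\sqrt{\frac{\Delta+n_1^{-1/2}}{n_2}}+\frac1{n_2}\right),\tag{2}$$
*where $C$ depends only on $\bar W$. Moreover, for $m=\min(n_1,n_2)$ and all $x>0$,*
$$\Pr[R>x+4\bar W/m]\le4e^{-mx^2/(8\bar W^2)}.\tag{3}$$

When the two fits mostly agree, the small block $\mathcal D_2$ adds little noise, and the precision is set by the large block $\mathcal D_1$.

### B. Analysis of the Set Size

Suppose from now on that $Y$ has conditional density $p(z)=p(y|x)$ with respect to $\mu$, so that $dQ=p\,d\nu$. The smallest size at coverage $u$ is
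$$V(u)=\min\{\nu\varphi:Q\varphi=u\}=\int_0^uF^{-1}(v)\,dv,$$
where $F$ is the distribution function of $1/p$ under $Q$. This is the Neyman–Pearson lemma; see [20]. In particular, $V$ is convex. Put
$$\Lambda^*=V(\bar\alpha),\qquad q=F^{-1}(\bar\alpha),\qquad S^*=\mathbb 1\{p\ge1/q\},\qquad\sigma^2=P\big[w^2(S^*-\bar\alpha)^2\big].$$

**Assumption 1.** On a compact interval $J$ with $\bar\alpha$ in its interior, $V$ is twice continuously differentiable and $V''>0$. The density $p$ may depend on $n$, with $P_X$ fixed. In that case, $V$ converges in $C^2(J)$ to a function with this property, and $\sigma^2$ converges.

Under this assumption, $S^*$ has coverage $\bar\alpha$ and size $\Lambda^*$. The *calibration constant* is
$$A=\tfrac12\,V''(\bar\alpha)\,\sigma^2,$$
or its limit if $p$ depends on $n$.

The excess size of any predictor has two parts (compare [12]):
$$\Lambda-\Lambda^*=K+\mathbb E[D(\varphi)],\qquad K=\mathbb E[V(Q\varphi)]-V(\bar\alpha),\qquad D(\varphi)=\nu\varphi-V(Q\varphi)\ge0.\tag{4}$$
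The *calibration term* $K$ is the cost of missing the target coverage. The *shape term* $D(\varphi)$ compares $\varphi$ with the best set of the same coverage.

We describe a learner trained on $k$ samples by two kinds of quantities. The first are its shape errors near the target level,
$$b_k^+=\mathbb E\sup_{|u-\bar\alpha|\le k^{-1/4}}D(S_u),\qquad b_k^-=\mathbb E\inf_{|u-\bar\alpha|\le k^{-1/4}}D(S_u).$$
These errors would remain even if the learner were told the correct threshold. The second is its ranking error $\varepsilon_k=\mathbb E[\varepsilon(s)]$, where
$$\varepsilon(s)=\min\big\{1,\ \sup\{p(z')-p(z):s(z)\le s(z')\}\big\}.$$
For a score $s=-\hat p$, we have $\varepsilon(s)\le2\|\hat p-p\|_\infty$. We call the learner *consistent* if $\varepsilon_k\to0$, at any rate.

### C. Main Results

Call a predictor *$m$-valid at $P$* if $\mathbb E[Q'\varphi]\ge\bar\alpha$ whenever its last $m$ samples come from any law $P'\ll P$ and its other samples come from $P$. Here $Q'$ is the test law associated with $P'$. Every valid predictor is $n$-valid.

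For $w\equiv1$, a *one-fit wrapper* trains $s$ on the first $n_{\rm tr}$ samples and outputs
$$\varphi(z)=\Phi\big(s(z);s(Z_1),\dots,s(Z_n)\big),$$
where the rule $\Phi$ is valid for every learner. It may use the in-sample scores in any way.

**Theorem 2 (converse).** *Under Assumption 1, every sequence of $m$-valid predictors with $\Lambda-\Lambda^*\to0$ has $m\to\infty$ and*
$$K\ge\frac{A-o(1)}m.$$
*This applies with $m=n$ to all valid predictors. It applies with $m=n-n_{\rm tr}$ to split conformal prediction and, if $P$ has no atoms, to all one-fit wrappers.*

**Theorem 3 (achievability).** *Let Assumption 1 hold, put $k=n-n_2$, and suppose that*
$$n_0+n_2=o(n),\qquad \varepsilon_{n_0}+\varepsilon_k+n^{-1/4}=o(n_2/n).\tag{5}$$
*Then the two-fit predictor has $K=(A+o(1))/n$, and*
$$\frac{A-o(1)}n+b_k^-\ \le\ \Lambda-\Lambda^*\ \le\ \frac{A+o(1)}n+b_k^+.\tag{6}$$
*For split conformal prediction with $n_{\rm tr}/n\to\rho\in(0,1)$ and $\varepsilon_{n_{\rm tr}}\to0$, the bounds (6) hold with $k=n_{\rm tr}$ and with $A/(1-\rho)$ in place of $A$.*

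For fixed $P$, condition (5) can be met for every consistent learner. Take $n_0=\lceil\sqrt n\rceil$ and $n_2=\lceil n\sqrt{e_n}\rceil$, where $e_n=n^{-1/4}+\sup_{j\ge n_0}\varepsilon_j$. The single choice $n_0=n_2=\lceil n/\log n\rceil$ works whenever $\varepsilon_j=o(1/\log j)$.

In parametric models, the shape term can also be determined exactly. Let $\{p_\theta\}$ be conditional densities indexed by an open subset of $\mathbb R^d$, with $P_X$ fixed. A subscript $\theta$ marks a quantity computed under $p_\theta$.

**Assumption 2.** The map $\theta\mapsto p_\theta$ is twice continuously differentiable in the supremum norm. The training model is differentiable in quadratic mean at $\theta_0$, with nonsingular Fisher information $I$. The function $(\theta,u)\mapsto V_\theta(u)$ is twice continuously differentiable near $(\theta_0,\bar\alpha)$, and $V_{\theta_0}''(\bar\alpha)>0$.

Evaluate $A$ at $\theta_0$, and define the *learning constant*
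$$B=\tfrac12\operatorname{tr}(HI^{-1}),\qquad H=\nabla_\theta^2\,D_\theta(S^*_{\theta_0})\big|_{\theta=\theta_0}.$$

An *efficient plug-in learner* returns the score $-p_{\hat\theta_k}$ for an estimator $\hat\theta_k$ with the following property. Along every sequence $\theta=\theta_0+O(k^{-1/2})$, the vector $\sqrt k(\hat\theta_k-\theta)$ converges in law to $\mathcal N(0,I^{-1})$ and has uniformly integrable squared norm. Maximum likelihood has this property under standard conditions [21, Ch. III].

**Theorem 4 (exact minimax constant).** *Let Assumption 2 hold.*

*(a) Every sequence of valid predictors satisfies*
$$\lim_{M\to\infty}\ \liminf_{n\to\infty}\ \sup_{\|\theta-\theta_0\|\le M/\sqrt n}n(\Lambda_\theta-\Lambda^*_\theta)\ \ge\ A+B.$$

*(b) With an efficient plug-in learner and $n_0=n_2=\lceil n^{4/5}\rceil$, the two-fit predictor satisfies $n(\Lambda_\theta-\Lambda^*_\theta)\to A+B$, uniformly on each of these balls.*

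*(c) With the same learner and $n_{\rm tr}/n\to\rho\in(0,1)$, split conformal prediction satisfies, uniformly on each ball,*
$$n(\Lambda_\theta-\Lambda^*_\theta)\to\frac A{1-\rho}+\frac B\rho\ \ge\ (\sqrt A+\sqrt B)^2.$$

### D. Discussion

- **Two fits are necessary and sufficient.** A one-fit wrapper that trains on $n-o(n)$ samples cannot have asymptotically optimal size with $K=O(1/n)$. Two fits achieve $K\sim A/n$. By Theorem 4(a), no number of further fits improves the minimax constant, so even full conformal prediction cannot do better.

- **Exact coverage matters at this scale.** By convexity, $K\ge q(\mathbb E[Q\varphi]-\bar\alpha)$. A method that secures validity by over-covering by a margin of order $n^{-1/2}$ therefore misses the rate $1/n$ altogether.

- **Precise calibration does not need a correct model.** Theorem 1 only asks that the two fits agree. If $w\equiv1$ and $\Delta\to0$, a suitable $n_2=o(n)$ gives coverage variance at most $(1+o(1))\alpha(1-\alpha)/n_1$, even under misspecification.

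- **The gain depends on the learner.** When $b_k^\pm$ is of order $1/k$, the excess size improves by a factor of up to two. For slower learners, the shape term dominates, and the gain lies in the concentration of the coverage. If the two fits disagree, coverage is still exact on average and (3) still holds, but the precision may be only that of a calibration set of size $n_2$.

## IV. Example: Linear Regression

Let $Y=\theta^\top X+N$, with $X$ and $\theta$ bounded. The independent noise $N$ has a compactly supported, even, unimodal $C^2$ density $g$ with Fisher information $i_g$. Define $a$ by $\Pr[|N|\le a]=\bar\alpha$, and assume $g'(a)<0$. Let $\Sigma_P\succ0$ and $\Sigma_Q$ be the second-moment matrices of $X$ under the training and test laws.

Here $V$ does not depend on $\theta$, and
$$V'(\bar\alpha)=\frac1{g(a)},\qquad V''(\bar\alpha)=\frac{|g'(a)|}{2g(a)^3},\qquad\sigma^2=\alpha\bar\alpha\,Pw^2,\qquad I=i_g\Sigma_P.$$
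A Taylor expansion gives $Q_{\theta_0+t}S^*_{\theta_0}=\bar\alpha+g'(a)\,t^\top\Sigma_Qt+o(\|t\|^2)$, so $H=2|g'(a)|\Sigma_Q/g(a)$. Therefore
$$A=\frac{\alpha\bar\alpha\,|g'(a)|\,Pw^2}{4g(a)^3},\qquad B=\frac{|g'(a)|\operatorname{tr}(\Sigma_Q\Sigma_P^{-1})}{g(a)\,i_g}.$$

The table lists the limiting ratio $(\sqrt A+\sqrt B)^2/(A+B)$ between the excess sizes of optimally split conformal prediction and the two-fit predictor. The entries come from these formulas, without covariate shift, for Gaussian noise cut off smoothly far in the tails.

| | $d=2$ | $d=10$ | $d=100$ |
|---|---|---|---|
| $\alpha=0.1$ | 2.00 | 1.76 | 1.28 |
| $\alpha=0.01$ | 1.70 | 2.00 | 1.62 |

## V. Conclusion

The coverage of one predictor can be transferred exactly to another, and the transfer needs few samples when the two mostly agree. Almost all the data can therefore serve for both training and calibration, with two fits and exact coverage. In regular models, the resulting predictor attains the smallest local minimax excess size available to any distribution-free method. The optimality statements are asymptotic and assume a label space of finite measure. The best block sizes for moderate $n$ remain to be determined.

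## Appendix

### A. Proof of Proposition 1

As $S$ runs through the level sets of $s$, the sum $\sum_{i\le m+1}W_iS(Z_i)$ takes every value between $0$ and $\sum_{i\le m+1}W_i$. Hence some level set $S$ satisfies
$$\sum_{i=1}^{m+1}W_iS(Z_i)=\sum_{i=1}^{m+1}W_i\psi(Z_i).\tag{7}$$
Considering the cases $S(Z_j)=0$, $S(Z_j)\in(0,1)$ and $S(Z_j)=1$ shows that $S(Z_j)$ equals the right side of (1), with $s(Z_j)$ in place of $s(z)$. In particular, $T(\psi,s,\mathcal D)(Z_{m+1})=S(Z_{m+1})$, and permuting the points permutes the values $S(Z_j)$.

Draw $Z_{m+1}\sim P$ independently. A change of measure, symmetry and (7) give
$$\mathbb E[Q\,T(\psi,s,\mathcal D)]=\mathbb E[W_{m+1}S(Z_{m+1})]=\frac1{m+1}\,\mathbb E\sum_{i=1}^{m+1}W_i\psi(Z_i)=Q\psi.$$
For the two-fit predictor, $(\psi,s)$ is independent of $\mathcal D_2$, and $s^0$ is independent of $\mathcal D_1$. Applying this identity twice gives $\mathbb E[Q\varphi]=\mathbb E[Q\psi]=\bar\alpha$. ∎

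### B. Proof of Theorem 1

We first analyze a single transfer. As in [10], we bound the random threshold through the weighted calibration sum at a fixed threshold. Inequality (9) below is the Hoeffding step used there. Inequality (8) also keeps track of the variance, which the sharp constants require.

**Lemma 1.** *Fix $\psi$ and $s$. Let $u_0=Q\psi$ and $v=P[w^2(S_{u_0}-\psi)^2]$, and let $\mathcal D$ consist of $m$ i.i.d. samples from $P$. There are random levels $0\le U_-\le U_+\le1$ such that $S_{U_-}\le T(\psi,s,\mathcal D)\le S_{U_+}$. With $R=\max\{U_+-u_0,\,u_0-U_-\}$, they satisfy, for all $\eta\in(0,1/2]$ and $x>0$,*
$$\sqrt{\mathbb ER^2}\le\frac{\sqrt{v/m}}{1-\eta}+\frac{5\bar W}{\eta^2m},\tag{8}$$
$$\Pr[R>x+2\bar W/m]\le2e^{-mx^2/(2\bar W^2)},\tag{9}$$
$$\mathbb E[U_+-U_-]\le6\bar W/m.\tag{10}$$

*Proof.* The function $G(u)=\sum_{i\le m}W_i(S_u-\psi)(Z_i)$ is nondecreasing, and has mean $m(u-u_0)$ for $u\in[0,1]$. Consider the grid $\{0,1/m,\dots,1\}$. Let $U_+$ be the smallest grid point with $G>\bar W$, or $1$ if there is none. Let $U_-$ be the largest grid point with $G<-\bar W$, or $0$ if there is none.

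Adding the candidate point changes $G$ by at most $\bar W$. Since level sets are comparable, the level set in (7) lies between $S_{U_-}$ and $S_{U_+}$ for every candidate. This proves the first claim.

By the definition of $U_\pm$, the event $R>x+1/m$ implies that
$$u_0+x\le1\ \text{ and }\ G(u_0+x)\le\bar W,\qquad\text{or}\qquad u_0-x\ge0\ \text{ and }\ G(u_0-x)\ge-\bar W.\tag{11}$$
The summands of $G$ lie in $[-\bar W,\bar W]$. Using (11) at $x+\bar W/m$, Hoeffding's inequality gives (9).

For (8), put $\xi=G(u_0)/m$, so that $\mathbb E\xi^2=v/m$. In either case of (11), the corresponding increment $|G(u_0\pm x)-G(u_0)|/m$ is at most $|\xi|+\bar W/m$. This increment is an average of $m$ i.i.d. variables in $[0,\bar W]$ with mean $x$. The multiplicative Chernoff bound therefore gives
$$\Pr[R>x+1/m]\le\Pr\big[|\xi|+\bar W/m\ge(1-\eta)x\big]+2e^{-\eta^2mx/(2\bar W)}.$$
Integrating against $2x\,dx$ and taking square roots yields
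$$\sqrt{\mathbb ER^2}\le\frac1m+\frac{\sqrt{v/m}+\bar W/m}{1-\eta}+\frac{4\bar W}{\eta^2m},$$
which implies (8).

For (10), let $\chi_j$ indicate that $|G|\le\bar W$ at both $(j-1)/m$ and $j/m$. All but at most two of the grid cells in $[U_-,U_+]$ have this property, so $U_+-U_-\le(2+\sum_j\chi_j)/m$.

Add an independent point $Z_{m+1}\sim P$, and let $G^+$ be the corresponding sum over all $m+1$ points. Let $\chi_j^+\ge\chi_j$ indicate that $|G^+|\le2\bar W$ at both endpoints of cell $j$. The nonnegative variable $W_{m+1}(S_{j/m}-S_{(j-1)/m})(Z_{m+1})$ has mean $1/m$ and is independent of $\chi_j$. Since $\chi_j^+$ is symmetric in the $m+1$ points,
$$\frac1m\,\mathbb E\sum_j\chi_j\le\frac1{m+1}\,\mathbb E\sum_j\chi_j^+\Big(G^+\big(\tfrac jm\big)-G^+\big(\tfrac{j-1}m\big)\Big)\le\frac{4\bar W}{m+1}.$$
The last step holds because these are disjoint increments of a monotone function within $[-2\bar W,2\bar W]$. This proves (10). ∎

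Now apply the lemma conditionally to each of the two transfers. Call the resulting deviations $R_1$ and $R_2$, and put $R=R_1+R_2$. Since $|Q\psi-\bar\alpha|\le R_1$, we obtain $S_{\bar\alpha-R}\le\varphi\le S_{\bar\alpha+R}$. A union bound and (9) give (3).

In the first transfer, $\mathbb Ev=\sigma_0^2\le\bar W$. Take $\eta=n_1^{-1/6}/2$ in (8), and remove the conditioning by Minkowski's inequality. This gives
$$\sqrt{\mathbb ER_1^2}\le\sigma_0n_1^{-1/2}+Cn_1^{-2/3}.\tag{12}$$

For the second transfer, note that both $\psi$ and $S^0_{\bar\alpha}$ lie between $S^0_{\bar\alpha-R_1}$ and $S^0_{\bar\alpha+R_1}$. Hence
$$v\le\bar W\,Q|S_{Q\psi}-\psi|\le\bar W\big(R_1+Q|S_{\bar\alpha}-S^0_{\bar\alpha}|+2R_1\big),$$
and so $\mathbb Ev\le C(\Delta+n_1^{-1/2})$. Applying (8) with $\eta=1/2$ and adding (12) proves (2). ∎

### C. Proof of Theorem 2

From here on, $n$ is large, and $c,C$ denote positive constants that do not depend on $n$.

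Under Assumption 1, $V'=F^{-1}$ has a derivative bounded above and away from zero in the interior of $J$. Thus $q$ is bounded away from $0$ and $\infty$, and $F$ is Lipschitz near $q$. Since $\nu$ is finite, it follows that
$$(\nu+Q)\{|p-1/q|\le x\}\le Cx\qquad\text{for all }x\ge0.\tag{13}$$
Write $\delta=Q\varphi-\bar\alpha$. Taking $P'=P$ in the definition of $m$-validity gives $\mathbb E\delta\ge0$.

*1) The predictor approaches $S^*$.* Define
$$\mathcal E=\nu\varphi-\Lambda^*-q\delta=\int|\varphi-S^*|\,|1-qp|\,d\nu.$$
Then $\mathbb E\mathcal E\le\Lambda-\Lambda^*\to0$. By (13), $\nu|\varphi-S^*|\le Cx+\mathcal E/(qx)$ for every $x>0$. Also, $qp\le1+|1-qp|$ gives $q\,Q|\varphi-S^*|\le\nu|\varphi-S^*|+\mathcal E$. Therefore
$$\mathbb E\,(\nu+Q)|\varphi-S^*|\to0.\tag{14}$$

*2) Validity forces the coverage to respond to the data.* We use a one-sided form of the Chapman–Robbins argument [22]. Let $\zeta=w(S^*-\bar\alpha)$, so that $P\zeta=0$, $P\zeta^2=\sigma^2$ and $|\zeta|\le\bar W$. Fix $a\in(0,1/\bar W)$, put $\tau=a/\sqrt{m+1}$, and let $dP'=(1-\tau\zeta)\,dP$.

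The likelihood ratio $L=\prod_i(1-\tau\zeta(Z_i))$ of the last $m$ samples satisfies
$$\mathbb E(L-1)^2=(1+\tau^2\sigma^2)^m-1\le e^{a^2\sigma^2}-1,\qquad\mathbb EL^4\le(1+C\tau^2)^m\le C.$$
The test law $Q'$ is proportional to $(1-\tau\zeta)Q$. Hence $m$-validity gives
$$\mathbb E\big[L\,Q\big((\varphi-\bar\alpha)(1-\tau\zeta)\big)\big]\ge0.$$
Since $Q[(S^*-\bar\alpha)\zeta]=\sigma^2$, we obtain
$$\mathbb E[L\delta]\ge\tau\big(\sigma^2-\bar W\,\mathbb E[L\,Q|\varphi-S^*|]\big)=\tau(\sigma^2-o(1)).\tag{15}$$
The last step uses Cauchy–Schwarz, (14) and $Q|\varphi-S^*|\le1$.

The left side of (15) tends to zero for the same reason, because $|\delta|\le Q|\varphi-S^*|$. As $\sigma\ge\min(\alpha,\bar\alpha)$, we conclude that $m\to\infty$.

*3) This response has a cost.* Let $h(x)=V(\bar\alpha+x)-V(\bar\alpha)-qx$, so that
$$K=q\,\mathbb E\delta+\mathbb Eh(\delta).$$
Convexity and Assumption 1 give $h(x)\ge cx^2$ on $[-\bar\alpha,\alpha]$. We may pass to a subsequence on which $mK$ is bounded. Then $\mathbb E\delta=O(1/m)$ and $\mathbb E\delta^2=O(1/m)$.

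Let $\delta'=\delta\,\mathbb 1\{|\delta|\le m^{-1/4}\}$. By Hölder's and Chebyshev's inequalities,
$$\mathbb E\big[|L-1|\,|\delta-\delta'|\big]\le\|L-1\|_4\,\|\delta\|_2\,\Pr[|\delta|>m^{-1/4}]^{1/4}=o(m^{-1/2}).$$
Together with (15), this gives $\mathbb E[(L-1)\delta']\ge\tau(\sigma^2-o(1))$. By Cauchy–Schwarz,
$$m\,\mathbb E\delta'^2\ge\frac{a^2\sigma^4}{e^{a^2\sigma^2}-1}-o(1).$$
Finally, $K\ge\frac12(V''(\bar\alpha)-o(1))\,\mathbb E\delta'^2$. Letting $n\to\infty$ and then $a\to0$ gives $\liminf mK\ge A$.

*4) The special cases.* Split conformal prediction is $(n-n_{\rm tr})$-valid by Proposition 1.

For a one-fit wrapper, fix a score $s$ and a vector $t\in\mathbb R^{n_{\rm tr}}$. Consider the learner that returns $s$, with its values at the training points overwritten by $t$. Any $P'\ll P$ has no atoms, so all data and test points are almost surely distinct. Validity for this learner gives
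$$\mathbb E_{P'}\,\Phi\big(s(Z);t,s(Z_{n_{\rm tr}+1}),\dots,s(Z_n)\big)\ge\bar\alpha.$$
This holds for every pair $(s,t)$. For an arbitrary learner, conditioning on its score and its in-sample scores therefore proves $(n-n_{\rm tr})$-validity. ∎

### D. Proof of Theorem 3

**Lemma 2.** *Let $u$ be in the interior of $J$, and put $\lambda_u=1/V'(u)$ and $\varepsilon=\varepsilon(s)$. If $\varepsilon<1$, then $S_u=1$ on $\{p>\lambda_u+\varepsilon\}$ and $S_u=0$ on $\{p<\lambda_u-\varepsilon\}$. In all cases,*
$$(\nu+Q)|S_u-S^*|\le C(\varepsilon+|u-\bar\alpha|).\tag{16}$$

*Proof.* Let $\varepsilon<1$. If $S_u(z)>0$ and $S_u(z')<1$, then $s(z)\le s(z')$, and hence $p(z')\le p(z)+\varepsilon$.

Suppose that $S_u(z')<1$ at a point with $\lambda:=p(z')-\varepsilon>\lambda_u$. Then $S_u$ is supported in $\{p\ge\lambda\}$. This set has $Q$-mass $F(1/\lambda)<u$, a contradiction.

Suppose that $S_u(z)>0$ at a point with $\lambda:=p(z)+\varepsilon<\lambda_u$. Then $S_u=1$ on $\{p>\lambda\}$. This set has $Q$-mass greater than $u$, because $F^{-1}$ is continuous at $u$. This is again a contradiction.

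Now (16) follows from (13) and $|\lambda_u-1/q|\le C|u-\bar\alpha|$. For $\varepsilon=1$, it holds because $\nu+Q$ is finite. ∎

*1) The calibration term.* By (16),
$$\Delta\le C(\varepsilon_{n_0}+\varepsilon_k),\qquad|\sigma_0^2-\sigma^2|\le2\bar W\,\mathbb EQ|S^0_{\bar\alpha}-S^*|\le C\varepsilon_{n_0}.$$
Condition (5) also gives $n_1\sim n$ and $n_2/n^{3/4}\to\infty$. Theorem 1 then yields
$$n\,\mathbb ER^2\le\sigma^2+o(1),\qquad\Pr[R>n^{-1/4}]=o(1/n).\tag{17}$$
By Proposition 1, $\mathbb E\delta=0$, so $K=\mathbb Eh(\delta)$. The function $h$ is bounded and $|\delta|\le R$. A Taylor expansion on the event $\{R\le n^{-1/4}\}$ gives $K\le(A+o(1))/n$.

*2) The shape term.* Let $U_\pm$ be the levels of the second transfer. Work on the event $\{R\le n^{-1/4}\}$, on which $|U_\pm-\bar\alpha|\le n^{-1/4}$. Take any functions with $S_{U_-}\le f_1\le f_2\le S_{U_+}$.

Wherever $f_2>f_1$, we have $S_{U_-}<1$. Lemma 2 then gives $1/p\ge q-C(\varepsilon(s)+n^{-1/4})$ at these points. If $\varepsilon(s)=1$, this bound is trivial for $C\ge q$. Hence
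$$\nu(f_2-f_1)\ge\big(q-C(\varepsilon(s)+n^{-1/4})\big)\,Q(f_2-f_1).$$
On the other hand, $V(Qf_2)-V(Qf_1)\le(q+Cn^{-1/4})\,Q(f_2-f_1)$. It follows that $D(f_1)\le D(f_2)+e$, where
$$e=C(\varepsilon(s)+n^{-1/4})(U_+-U_-).$$
Applying this to the pairs $(S_{U_-},\varphi)$ and $(\varphi,S_{U_+})$ gives
$$D(S_{U_-})-e\le D(\varphi)\le D(S_{U_+})+e.$$

Using (10) conditionally on $(\psi,s)$, and then (5), we find
$$\mathbb Ee\le C(\varepsilon_k+n^{-1/4})/n_2=o(1/n).$$
The complementary event contributes $o(1/n)$, by (17) and $0\le D\le\mu(\mathcal Y)$. Since $n^{-1/4}\le k^{-1/4}$,
$$b_k^--o(1/n)\le\mathbb ED(\varphi)\le b_k^++o(1/n).$$

*3) Conclusion.* The upper bound in (6) now follows from (4). By (16), $b_k^+\le C(\varepsilon_k+k^{-1/4})\to0$. Thus $\Lambda-\Lambda^*\to0$, and Theorem 2 gives $K\ge(A-o(1))/n$. This proves the lower bound.

Split conformal prediction is a single transfer on $m=n-n_{\rm tr}\sim(1-\rho)n$ samples. Inequalities (12), (16) and (9) give (17), with $m\,\mathbb ER^2$ in place of $n\,\mathbb ER^2$. Inequality (10) gives $\mathbb Ee\le C(\varepsilon_{n_{\rm tr}}+n^{-1/4})/m=o(1/n)$. The three steps then apply with $K=(A+o(1))/m$. ∎

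### E. Proof of Theorem 4

Let $\theta_n\to\theta_0$. By Assumption 2, $V_{\theta_n}\to V_{\theta_0}$ in $C^2(J)$ for a small interval $J$. By (13) and dominated convergence, $S^*_{\theta_n}\to S^*_{\theta_0}$ in $L^1(\nu)$, and so $\sigma^2_{\theta_n}\to\sigma^2_{\theta_0}$. Assumption 1 therefore holds along every such sequence, with the same constant $A$. Conclusions that hold along all sequences in the shrinking balls hold uniformly on those balls.

The measure $\nu$ does not depend on $\theta$. For $f:\mathcal Z\to[0,1]$, we have
$$D_\theta(f)=\nu f-V_\theta\big(\nu(fp_\theta)\big)\ge0.$$
By the chain rule, near $(\theta_0,S^*_{\theta_0})$ its Hessian in $\theta$ is a continuous function of $\theta$, $\nu(fp_\theta)$, $\nu(f\nabla p_\theta)$ and $\nu(f\nabla^2p_\theta)$. Consequently,
$$\nabla^2_\theta D_\theta(f)\to H\qquad\text{as }\ \theta\to\theta_0\ \text{ and }\ \nu|f-S^*_{\theta_0}|\to0.\tag{18}$$
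Moreover, $H\succeq0$, because $\theta\mapsto D_\theta(S^*_{\theta_0})$ attains its minimum value zero at $\theta_0$.

*1) Part (a).* Fix $M$, and write $\theta=\theta_0+t/\sqrt n$ with $\|t\|\le M$. We may assume that the lower limit is finite, and pass to a subsequence that attains it. Theorem 2 gives $nK_\theta\ge A-o(1)$ uniformly in $t$.

By (14), there is a deterministic sequence $r_n\to0$ such that the event $\Omega_n=\{\nu|\varphi-S^*_{\theta_0}|\le r_n\}$ has probability $1-o(1)$, uniformly in $t$. On this event, (18) gives
$$nD_\theta(\varphi)=\Psi(t)+o(1),\qquad\Psi(t)=nD_{\theta_0}(\varphi)+\sqrt n\,t^\top\nabla_\theta D_{\theta_0}(\varphi)+\tfrac12t^\top Ht,$$
with a deterministic error bound that is uniform over $\|t\|\le M$.

On $\Omega_n$, let $\hat t$ be the minimizer of smallest norm of the convex quadratic $\Psi$ over this ball. Off $\Omega_n$, let $\hat t=0$. The statistic $\hat t$ does not depend on the true value of $t$.

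On $\Omega_n$, nonnegativity of $D$ gives $\Psi(\hat t)\ge-o(1)$, and first-order optimality gives
$$\Psi(t)\ge\Psi(\hat t)+\tfrac12(t-\hat t)^\top H(t-\hat t).$$
The quadratic loss is bounded on the ball, so
$$n\,\mathbb E_\theta D_\theta(\varphi)\ge\tfrac12\,\mathbb E_\theta\big[(t-\hat t)^\top H(t-\hat t)\big]-o(1)$$
uniformly in $t$.

We now use the Hájek–Le Cam local asymptotic minimax theorem [23, Sec. 6.6]. For a model that is differentiable in quadratic mean at $\theta_0$ with nonsingular information $I$, and for $H\succeq0$, it states that
$$\lim_{M\to\infty}\liminf_{n\to\infty}\ \inf_{\hat t}\ \sup_{\|t\|\le M}\mathbb E_{\theta_0+t/\sqrt n}\big[(t-\hat t)^\top H(t-\hat t)\big]\ge\operatorname{tr}(HI^{-1}),$$
where the infimum is over all, possibly randomized, estimators. Adding the two terms in (4) proves (a).

*2) Parts (b) and (c).* Let $\theta=\theta_0+O(n^{-1/2})$, and train the learner on $k\le n$ samples, with $k\to\infty$. We have
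$$\varepsilon(s)\le\min\{1,2\|p_{\hat\theta}-p_\theta\|_\infty\}\le C\|\hat\theta-\theta\|,$$
so $\varepsilon_k=O(k^{-1/2})$. Condition (5) therefore holds for $n_0=n_2=\lceil n^{4/5}\rceil$. By Theorem 3, it remains to show that $k\,b_k^\pm\to B$.

Let $|u-\bar\alpha|\le k^{-1/4}$, and suppose that $\|\hat\theta-\theta\|$ is below a small constant. By Lemma 2, $p_{\hat\theta}>0$ wherever $S_u>0$. Since $S_u$ is a level set of $-p_{\hat\theta}$, the Neyman–Pearson lemma gives $D_{\hat\theta}(S_u)=0$.

The nonnegative function $\theta'\mapsto D_{\theta'}(S_u)$ therefore has zero gradient at $\hat\theta$. By Taylor's theorem, (16) and (18),
$$D_\theta(S_u)=\tfrac12(\theta-\hat\theta)^\top(H+E_u)(\theta-\hat\theta),$$
where $\sup_u\|E_u\|$ is bounded and tends to zero as $\|\hat\theta-\theta\|\to0$ and $k\to\infty$.

If $\|\hat\theta-\theta\|$ exceeds the small constant, then $0\le D_\theta(S_u)\le\mu(\mathcal Y)\le C\|\hat\theta-\theta\|^2$.

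Thus both the supremum and the infimum over $u$ of $kD_\theta(S_u)$ are dominated by the uniformly integrable variable $Ck\|\hat\theta-\theta\|^2$. Both converge in law to $\frac12\Xi^\top H\Xi$, where $\Xi\sim\mathcal N(0,I^{-1})$. Hence $k\,b_k^\pm\to\frac12\operatorname{tr}(HI^{-1})=B$.

Taking $k=n-n_2$ proves (b), and taking $k=n_{\rm tr}$ proves the limit in (c). The final inequality in (c) is Cauchy–Schwarz. When $B>0$, it is an equality at $\rho=\sqrt B/(\sqrt A+\sqrt B)$. ∎
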